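\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\GB}{\mathcal{G}_{\mathcal{B}}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\msg}{\mathrm{msg}}
\newcommand{\mlp}{\mathrm{mlp}}
\newcommand{\cd}{\mathrm{cd}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dpw}{\mathrm{dp}}
\newcommand{\gdp}{\mathrm{gdp}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\lmulti}{\{\!\!\{}
\newcommand{\rmulti}{\}\!\!\}}

\title{Stuck on a Grid\\[.3cm]
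\large A Short Proof of the Polynomial Bound on the Distinguishing-Power\\ of Message-Passing Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Rosenbluth's theorem that a fixed Message-Passing Graph Neural Network (MP-GNN), with rational weights, ReLU activations and logarithmic aggregations, has only polynomially many different outputs on the boolean-featured graphs with $n$ vertices. Let $\Gamma_h$ be the grid of multiples of $1/h$ in $[-h,h]$. Each component of the network maps a grid into a polynomially larger grid, and $\Gamma_h$ has only $2h^2+1$ points.

The proof covers vertex outputs and graph outputs. It also shows that one grid serves all graphs of a given size, and that the mapping property characterizes the logarithmic aggregations.
\end{abstract}

\section{Introduction}
A Message-Passing Graph Neural Network (MP-GNN) \citep{gilmer} keeps a vector at every vertex of a graph and updates these vectors a fixed number of times. In an update, a vertex receives one message per neighbor, aggregates the messages into a vector of fixed dimension, and passes the result through a Multilayer Perceptron (MLP). Inputs that end with the same vector must receive the same prediction, so the number of different outputs limits what a model can express.

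The usual benchmark is Color Refinement (CR). No MP-GNN separates inputs that CR identifies, and MP-GNNs match CR if the model may depend on the graph size \citep{xu,morris}. Our subject is the \emph{uniform} setting, in which one model handles all sizes.

For sum aggregation, \citet{aamand} showed that ReLU networks of bounded size fall short of CR. \citet{khalife} proved that, with piecewise polynomial activations, they fail already on trees of depth two. Their proof counts the values of an integer polynomial by bounding its magnitude, and the count below rests on the same principle. The activation matters: assuming Schanuel's conjecture, sigmoid networks with integer weights match any fixed number of CR iterations \citep{kojelis}.

\citet{rosenbluth} went beyond specific aggregations by introducing the class of \emph{logarithmic} ones, which includes sum, max and selection of a fixed number of elements. The main theorem of that paper bounds the number of outputs of every rational ReLU MP-GNN with such aggregations by a polynomial in the graph size. Its proof, the only one we know in this generality, has three parts. One induction shows that the sequence of aggregation values at a vertex, with the initial feature, determines its output. A calculation with numerators and denominators bounds the bit-length of MLP outputs. A second induction then carries six complexity functions through the layers: a bit-length and a graph-wide common denominator for each of the messages, the aggregation values and the vertex values.

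\subsubsection*{New Results}
Let $\Gamma_h$ denote the set of multiples of $1/h$ in $[-h,h]$.
\begin{itemize}
\item[1.] We reprove Rosenbluth's theorem (Theorem~\ref{thm:main}) by following the single integer $h$. An MLP multiplies $h$ by a constant, and a logarithmic aggregation raises it to at most a constant power. Neither fact involves a graph. The outputs are counted directly as grid points, so the sequences of aggregation values, the bit-length analysis of MLPs and the six complexity functions are not needed.
\item[2.] The same argument gives slightly more. The values computed on \emph{all} graphs of size $n$ share one denominator of size $\poly(n)$. Also, the two conditions that define a logarithmic aggregation are together equivalent to one statement about grids (Remark~\ref{rem:converse}).
\end{itemize}
The insight that both magnitudes and common denominators must be controlled is Rosenbluth's. Clearing denominators in a ReLU network is standard, see e.g.\ \citet[Lemma~16]{averkov}, and the set of values that a GNN attains over all graphs is studied by \citet{benedikt} as its spectrum. Bounding magnitude and denominator by one number is the familiar idea of a height from number theory. The step we add is in Lemma~\ref{lem:agg}: exponentially many multisets can be aggregated, but the results are few, so one witness per result suffices to find a denominator for all of them.

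The printed definition of a logarithmic aggregation needs one clarification, given in Remark~\ref{rem:size}. Two examples in the appendix, which the proof does not use, show why the hypotheses are needed. The second also confirms a conjecture of \citet{rosenbluth} on mean aggregation.

\section{Preliminaries}
We write $\Nat$ for the positive integers and $\lmulti\cdot\rmulti$ for multisets. For a finite collection $X$ of rational vectors, $\cd(X)$ is the least common denominator of all their entries. By $\poly(h)$ we mean a quantity that is at most $h^c$ for all $h\geq2$. The constant $c$ may depend on the network or function under discussion, but never on its input.

\subsubsection*{Encoding and Bit-Length}
A reduced fraction $p/q$ is stored by writing $p$ and $q$ in binary, so its bit-length is $\len(p/q)=\Theta(\log(|p|+q+1))$. The bit-length of a vector is the sum over its entries. Thus, in a fixed dimension, there are $2^{O(b)}$ vectors of bit-length at most $b$, and their entries have absolute value $2^{O(b)}$.

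\subsubsection*{Featured Graph}
Let $\GB(n)$ be the class of undirected graphs on $n$ vertices in which each vertex $v$ carries a feature $v^{(0)}\in\{0,1\}$. The set of neighbors of $v$ in $G$ is $N_G(v)$.

\subsubsection*{Multilayer Perceptron}
An MLP is a composition of finitely many affine maps $x\mapsto Wx+b$, with $W$ and $b$ rational. Between consecutive maps, $\mathrm{ReLU}(x)=\max(0,x)$ is applied to every entry.

\subsubsection*{Message-Passing Graph Neural Network}
An \emph{aggregation} maps finite multisets over $\Rat^d$ to $\Rat^{d'}$, for fixed $d,d'$. An MP-GNN $N$ has layers $(\mlp_t,\agg_t,\msg_t)$, $1\leq t\leq m$, of matching dimensions, where $\mlp_t$ and $\msg_t$ are MLPs and $\agg_t$ is an aggregation. On a graph $G$ it computes
\[
v^{(t)}=\mlp_t\Big(v^{(t-1)},\ \agg_t\lmulti \msg_t(v^{(t-1)},w^{(t-1)}) : w\in N_G(v)\rmulti\Big),\qquad N(G,v)=v^{(m)}.
\]
It may also have a \emph{readout}, consisting of an MLP $\mlp_R$ and an aggregation $\agg_R$. In that case
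\[
N(G)=\mlp_R\big(\agg_R\lmulti v^{(m)} : v\in V(G)\rmulti\big).
\]

\subsubsection*{Color Refinement}
CR starts by coloring each vertex with its feature. An iteration replaces the color of a vertex by the pair consisting of that color and the multiset of the neighbors' colors. A graph is colored by the multiset of its vertex colors. We write $\CR^{(2)}$ for two iterations.

\section{Confined to a Grid}
We first recall the quantity to be bounded and the hypothesis on the aggregations, both from \citet{rosenbluth}. We then show that MLPs and logarithmic aggregations map grids into grids, and conclude by counting.

\subsubsection*{Distinguishing-Power}
The \emph{distinguishing-power} of $N$, on vertices and on graphs respectively, is
\[
N_{\dpw}(n)=\big|\{N(G,v) : G\in\GB(n),\ v\in V(G)\}\big|,\qquad
N_{\gdp}(n)=\big|\{N(G) : G\in\GB(n)\}\big|.
\]
Counting colors in place of outputs defines $\CR^{(2)}_{\dpw}(n)$ and $\CR^{(2)}_{\gdp}(n)$.

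\begin{definition}[Logarithmic Aggregation]\label{def:log}
Given $f,g:\Nat\to\Nat$, call a multiset $P$ over $\Rat^d$ \emph{$s$-admissible} if it has at most $s$ vectors, each of bit-length at most $f(s)$, and $\len(\cd(P))\leq g(s)$. An aggregation $\agg$ is \emph{logarithmic} if, whenever $f(s),g(s)=O(\log s)$, the following hold uniformly over all $s$-admissible $P$:
\begin{itemize}
\item[(L1)] $\len(\agg(P))=O(\log s)$.
\item[(L2)] $\len\big(\cd\lmulti\agg(M_1),\ldots,\agg(M_s)\rmulti\big)=O(\log s)$, uniformly over all $M_1,\ldots,M_s\subseteq P$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:size}
The formulas in \citet{rosenbluth} are printed with $|P|=s$. For (L2) this is equivalent, since a nonempty $P$ can be padded by repeating a vector. For (L1), the proofs there use $|P|\leq s$, as we do: they apply the condition to neighborhoods of every size, and explicitly to arbitrary sub-multisets. This reading is forced, because the theorem is false if (L1) is required only for $|P|=s$ (Example~\ref{ex:size}).
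\end{remark}

\subsubsection*{Main Result}
For $h\in\Nat$, define the \emph{grid}
\[
\Gamma_h=\{x\in\Rat : hx\in\Int,\ |x|\leq h\}.
\]
It has $2h^2+1$ points, and $\Gamma_h\subseteq\Gamma_{h'}$ whenever $h$ divides $h'$.

\begin{lemma}\label{lem:mlp}
For every MLP $F:\Rat^d\to\Rat^{d'}$ there is $C\in\Nat$ such that $F(\Gamma_h^d)\subseteq\Gamma_{Ch}^{d'}$ for all $h\in\Nat$.
\end{lemma}
\begin{proof}
ReLU maps every grid into itself, and the constants multiply under composition, so it suffices to treat $F(x)=Wx+b$. Let $C$ be a common denominator of the entries of $W$ and $b$ that exceeds the sum of their absolute values. For $x\in\Gamma_h^d$, the vector $ChF(x)=(CW)(hx)+h(Cb)$ is integral, and the entries of $F(x)$ have absolute value at most $Ch$.
\end{proof}

\begin{lemma}\label{lem:agg}
Let $\agg$ be logarithmic. Every $h\geq2$ has a multiple $h'=\poly(h)$ such that $\agg(M)\in\Gamma_{h'}^{d'}$ for all multisets $M$ of at most $h$ vectors from $\Gamma_h^d$.
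\end{lemma}
\begin{proof}
The vectors of $\Gamma_h^d$ have bit-length $O(\log h)$ and share the denominator $h$. Fix $f(s)=g(s)=\lceil a\log(2s)\rceil$, with $a$ sufficiently large in terms of $d$ alone. Then, for every $s\geq h$, each multiset of at most $s$ vectors from $\Gamma_h^d$ is $s$-admissible.

Let $Y$ be the set of all values $\agg(M)$ with $M$ as in the statement. By (L1) with $s=h$, the members of $Y$ have bit-length $O(\log h)$. Hence some integer $B=\poly(h)$ bounds both $|Y|$ and the absolute values of all entries in $Y$.

For each $y\in Y$ choose one such multiset $M_y$ with $\agg(M_y)=y$. Let $P$ be the union of the $M_y$, with multiplicities added, so that $|P|\leq hB$. Apply (L2) with $s=hB$ to the sub-multisets $M_y\subseteq P$, repeated to fill a list of length $s$. This gives $\cd(Y)=2^{O(\log(hB))}=\poly(h)$. Take $h'=hB\cdot\cd(Y)$.
\end{proof}

\begin{theorem}[\citealp{rosenbluth}]\label{thm:main}
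Let $N$ be an MP-GNN whose aggregations $\agg_1,\ldots,\agg_m$ are logarithmic. Then $N_{\dpw}(n)=\poly(n)$. If $N$ also has a readout with logarithmic $\agg_R$, then $N_{\gdp}(n)=\poly(n)$.
\end{theorem}
\begin{proof}
Let $n\geq2$. We go through the functions $\msg_1,\agg_1,\mlp_1,\ldots,\msg_m,\agg_m,\mlp_m$ in order, followed by $\agg_R,\mlp_R$ for the second claim. We maintain an integer $h\geq n$ such that
\begin{center}
\emph{on every graph in $\GB(n)$, the features and all outputs so far have their entries in $\Gamma_h$.}
\end{center}
Initially $h=n$ works. Each function reads only features and earlier outputs, and an aggregation reads at most $n\leq h$ vectors at a time. So Lemma~\ref{lem:mlp} or Lemma~\ref{lem:agg} gives a multiple $h'=\poly(h)$ of $h$ whose grid contains the new entries. Since $\Gamma_h\subseteq\Gamma_{h'}$, we may continue with $h'$.

There are at most $3m+2$ steps, so at the end $h=\poly(n)$. If $r$ is the output dimension, all outputs lie in $\Gamma_h^r$, which has $(2h^2+1)^r=\poly(n)$ points.
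\end{proof}

The proof is now complete. The next two remarks describe the scope of the lemmas.

\begin{remark}\label{rem:converse}
Every aggregation that satisfies the conclusion of Lemma~\ref{lem:agg} is logarithmic. Indeed, the entries of an $s$-admissible $P$ are bounded in absolute value by an integer $B=\poly(s)$. So $P$ consists of at most $h$ vectors from $\Gamma_h^d$, where $h=sB\cdot\cd(P)=\poly(s)$. All sub-multisets of $P$ are then mapped into one set $\Gamma_{h'}^{d'}$ with $h'=\poly(s)$, which gives (L1) and (L2). For example, sum is logarithmic because $h'=h^2$ works, and max (with value $0$ on the empty multiset) because $h'=h$ works.
\end{remark}

\begin{remark}
As in \citet{rosenbluth}, the MLPs can be replaced by other functions with the same size properties. Suppose that $F$ maps any $s$ vectors whose individual bit-lengths and common-denominator bit-length are $O(\log s)$ to vectors with the same two properties. Apply this to the list of all $s=(2h^2+1)^d$ vectors of $\Gamma_h^d$. The entries of $Y=F(\Gamma_h^d)$ are then bounded in absolute value by an integer $B=\poly(h)$, and $\cd(Y)=\poly(h)$. So $h'=hB\cdot\cd(Y)$ can take the place of $Ch$ in the proof of Theorem~\ref{thm:main}.
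\end{remark}

\subsubsection*{Comparison to Color Refinement}
For completeness we derive the gap to $\CR^{(2)}$. The graphs are those of \citet{rosenbluth}, except that the center is marked by its feature.

\begin{corollary}
Under the respective hypotheses of Theorem~\ref{thm:main},
\[
\lim_{n\to\infty}\frac{N_{\dpw}(n)}{\CR^{(2)}_{\dpw}(n)}=0,\qquad
\lim_{n\to\infty}\frac{N_{\gdp}(n)}{\CR^{(2)}_{\gdp}(n)}=0.
\]
\end{corollary}
\begin{proof}
Let $k=\lfloor(n-1)/2\rfloor$. Take vertices $v,u_1,\ldots,u_k,w_1,\ldots,w_k$, and one more isolated vertex if $n$ is even. Only $v$ has feature $1$. Given integers $0\leq a_1\leq\dots\leq a_k\leq k$, join each $u_i$ to $v$ and to $w_1,\ldots,w_{a_i}$. After two iterations, the color of the graph determines that of $v$, which in turn determines the multiset of the degrees $a_i+1$. Both denominators are therefore at least $\binom{2k}{k}\geq2^k$, while the numerators are $\poly(n)$.
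\end{proof}

\section{Concluding Remarks}
The polynomial bound follows from a closure property. Each component of the network sends a grid into a polynomially larger one, and a fixed number of such steps stays polynomial. The graph enters the proof only through its boolean features and the bound $n$ on the size of an aggregated multiset.

Two questions are not settled by this argument:
\begin{itemize}
\item[1.] Using one integer for the magnitude, the denominator and the multiset size is wasteful in the exponent. For a given aggregation, what is the best exponent in terms of the depth and dimensions of the network?
\item[2.] Mean aggregation escapes every grid of polynomial size, and Example~\ref{ex:mean} gives it a distinguishing-power of $2^{\Omega(\sqrt n/\log n)}$. What is the true order of growth?
\end{itemize}

\appendix
\section{Confined to a Grid: The Hypotheses}
Both examples use the same graphs. Let $n\geq4$ and $k=\lfloor\sqrt n\rfloor$. For $S\subseteq\{2,\ldots,k\}$, take disjoint stars, one with $j$ leaves for each $j\in S$. They have at most $(k-1)(k+1)<n$ vertices in total. Add isolated vertices to reach size $n$. Give feature $1$ to one leaf of each star and feature $0$ to all other vertices, and call the result $G_S$.

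\begin{example}[(L1) must cover small multisets]\label{ex:size}
Let $\alpha(M)=2^x$ if $M=\lmulti x\rmulti$ with $x\in\Nat$, and $\alpha(M)=0$ otherwise. Its values are integers, so it satisfies (L2). It vanishes on multisets of size at least $2$, so it satisfies (L1) restricted to $|P|=s$.

Let the first layer of $N$ compute degrees by summing the constant message $1$. Let the second apply $\alpha$ to the neighbors' degrees, and let the readout be the sum. In $G_S$, each leaf of the star with $j$ leaves gets the value $2^j$, while centers and isolated vertices get $0$. Thus $N(G_S)=\sum_{j\in S}j2^j$. Since $j2^j>\sum_{i=2}^{j-1}i2^i$, this number determines $S$. Hence $N_{\gdp}(n)\geq2^{k-1}$, which is super-polynomial.
\end{example}

\begin{example}[(L2) cannot be dropped]\label{ex:mean}
The mean, with value $0$ on the empty multiset, satisfies (L1): it does not increase magnitudes, and its denominators on a nonempty $P$ divide $|P|\cdot\cd(P)$. \citet{rosenbluth} used the means $1/j$ to show that it violates (L2), and conjectured that a single mean-aggregation model distinguishes super-polynomially many graphs.

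Let $N$ have one layer, which takes the mean of the neighbors' features, and a mean readout. In $G_S$, the center of the star with $j$ leaves gets $1/j$, while leaves and isolated vertices get $0$. Thus $n\cdot N(G_S)=\sum_{j\in S}1/j$. If $S$ consists of primes, the reduced denominator of this sum is their product, which determines $S$. By Chebyshev's theorem there are $\Omega(k/\log k)$ primes up to $k$. Hence $N_{\gdp}(n)\geq2^{\Omega(\sqrt n/\log n)}$, which proves the conjecture.
\end{example}

\end{document}
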